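\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma,authoryear]{natbib}
\usepackage[table]{xcolor}
\usepackage[shortlabels]{enumitem}
\usepackage[titletoc,title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\red}{\textcolor{red}}
\newcommand{\blue}{\textcolor{blue}}

\title{Strategy-proof Allocation of Indivisible Resources: The Size of the Gap between Pair-efficiency and Pareto-efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of $n$ houses to $n$ agents with unrestricted strict preferences. Pair-efficiency is known to imply Pareto-efficiency for strategy-proof rules that are also individually rational, non-bossy, or obviously strategy-proof. What does strategy-proofness achieve on its own?

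Our main result is that, for $n \geq 8$, it excludes no pair-efficient allocation, up to a bounded change in preferences. Every pair-efficient allocation, at every profile, is selected by some strategy-proof and pair-efficient rule once at most $14$ houses, never the assigned one, are repositioned in each agent's ranking. In general, some repositioning is unavoidable. Such a rule can give every agent a house that she ranks below at least $n/2-12$ others, even though a trade would make all agents strictly better off and give each her first or second choice.

We also determine exactly which trades have to be checked. For $k \geq 2$, strategy-proofness and the absence of improving trades among at most $k$ agents imply Pareto-efficiency if and only if $n \leq k+2$.
\end{abstract}

\newpage

\section{Introduction}

Consider a group of agents and equally many indivisible houses. Each agent needs one house, ranks the houses strictly, and is the only one who knows her ranking. There is no money. A rule collects the rankings and assigns the houses. When each agent initially owns a house, this is the model of \citet{shapley1974}.

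An allocation is \textit{Pareto-efficient} if no group of agents gains from trading their assignments, and \textit{pair-efficient} if no two agents do. The first property is the usual goal. The second is what one can expect when agents are able to find and carry out only bilateral swaps. It therefore matters when the second delivers the first.

The literature gives two kinds of answers. One restricts preferences: \citet{mandal2025} shows that the two properties coincide on the single-peaked domain and on the single-dipped domain, and on no larger Cartesian domain containing either. The other leaves preferences unrestricted and appeals to incentives. A pair-efficient rule is Pareto-efficient if it is strategy-proof and individually rational \citep{ekici2024}, strategy-proof and non-bossy \citep{demeulemeester2026}, or obviously strategy-proof \citep{miyashita2026}.\footnote{A rule is \textit{non-bossy} if an agent cannot change the assignments of others without changing her own \citep{satterthwaite1981}.}

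\subsection{This paper}

Strategy-proofness is common to all answers of the second kind. How much of the gap between the two efficiency notions does it close by itself? We address this question on the unrestricted domain, with $n$ agents and $n$ houses.

Our main result (Theorem \ref{theorem selection}) describes the outcomes of strategy-proof and pair-efficient rules up to a bounded change in preferences. Let $n \geq 8$, and take any profile and any allocation that is pair-efficient at it. We can reposition at most $14$ houses in each agent's ranking, none of them her assignment, so that some strategy-proof and pair-efficient rule selects this allocation at the new profile. The number $14$ does not depend on $n$. It cannot be replaced by zero, because these rules must give all agents their first choices whenever that is feasible (Proposition \ref{proposition unanimity}).

The resulting welfare loss can be almost as large as it is without any incentive requirement (Theorem \ref{theorem loss}). For $n \geq 8$, a strategy-proof and pair-efficient rule may give \textit{every} agent a house that she ranks below at least $n/2-12$ others, although another allocation is strictly better for everyone and assigns only first and second choices. In comparison, at any pair-efficient allocation some agent prefers at most $(n-1)/2$ houses to her own.

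One may hope to recover Pareto-efficiency by also excluding improving trades among three, four, or more agents. Theorem \ref{theorem threshold} says exactly how far one has to go. For $k \geq 2$, every strategy-proof rule that leaves no improving trade among at most $k$ agents is Pareto-efficient if and only if $n \leq k+2$. The ``if'' part holds for lottery rules as well. The ``only-if'' part holds even among rules that are individually rational for all but two agents.

\subsection{Related literature}

\citet{ekici2024} shows that pair-efficiency can replace Pareto-efficiency in the characterization of top trading cycles by \citet{ma1994}. \citet{ekicisethuraman2024} give a short proof, and \citet{goel2026} identify the domains on which the characterization remains valid. The single-peaked equivalence of \citet{mandal2025} also appears in the study of swap dynamics \citep{beynier2021}. Efficiency with respect to groups of bounded size goes back to work on exchange economies; see \citet{goldman1982}.

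The closest papers are \citet{demeulemeester2026} and \citet{miyashita2026}. The former prove the equivalence for monotonic rules, and ask whether strategy-proofness suffices without non-bossiness. The latter prove it for obviously strategy-proof rules, including bossy ones. The case $k=2$ of Theorem \ref{theorem threshold} shows that, with equally many agents and houses, strategy-proofness suffices precisely when $n \leq 4$. Theorems \ref{theorem selection} and \ref{theorem loss} concern the further question of which inefficient outcomes can arise.

Three earlier ideas enter the proofs. Letting the treatment of a group depend only on the reports of outsiders is familiar from impartial selection \citep{alon2011,holzman2013}. The invariance properties of strategy-proof lotteries go back to \citet{gibbard1977}. Passing to a structured profile with the same first choices, as we do for Proposition \ref{proposition unanimity}, is a step in the proof of \citet{demeulemeester2026}, where it is justified by monotonicity.

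\subsection{Organization of the paper}

Section \ref{section preliminaries} sets up the model and the axioms. Section \ref{section results} states the results and outlines the arguments. Section \ref{section conclusion} mentions what remains open. All proofs are in the appendices.

\section{Preliminaries}\label{section preliminaries}

\subsection{Model}

There is a set $A = \{a_1,\ldots,a_n\}$ of \textit{agents} and a set $H = \{h_1,\ldots,h_n\}$ of \textit{houses}, with $n \geq 3$. A \textbf{\textit{preference}} is a strict linear order on $H$, and $\mathbb{L}(H)$ is the set of all preferences. We write $P_a : h, h', \ldots$ if agent $a$ ranks $h$ first, $h'$ second, and so on. A set $U \subseteq H$ is a \textit{top set} of $P_a$ if every house in $U$ is preferred to every house outside $U$. A \textbf{\textit{profile}} is a list $P_A = (P_a)_{a \in A}$ of preferences, and an \textbf{\textit{allocation}} is a bijection $\mu : A \to H$.

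A \textbf{\textit{rule}} $f$ selects an allocation $f(P_A)$ at every $P_A \in \mathbb{L}^n(H)$. Thus, all rules are defined on the unrestricted domain. We write $f_a(P_A)$ for the house of agent $a$. The rule is \textbf{\textit{strategy-proof}} if there are no $P_A$, $a$, and $P'_a$ such that $f_a(P'_a,P_{-a}) \mathrel{P_a} f_a(P_A)$. It is \textit{individually rational for $a_i$} if it never gives $a_i$ a house that she ranks below $h_i$. Individual rationality is not assumed unless stated.

A \textbf{\textit{lottery rule}} selects a probability distribution over allocations at every profile. Let $\pi_a(U;P_A)$ be the probability that $a$ receives a house in $U$. The lottery rule is strategy-proof if $\pi_a(U;P_A) \geq \pi_a(U;P'_a,P_{-a})$ for all $P_A$, $a$, $P'_a$, and all top sets $U$ of $P_a$. Applying this inequality in both directions gives
\begin{equation}\label{equation invariance}
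\pi_a(U;P_A) = \pi_a(U;P'_a,P_{-a}) \quad \mbox{if $U$ is a top set of both $P_a$ and $P'_a$.}
\end{equation}
Rules are the lottery rules with degenerate distributions.

\subsection{Efficiency axioms}

Given $P_A$ and $\mu$, agent $a$ \textit{envies} agent $b$ if $\mu(b) \mathrel{P_a} \mu(a)$. An \textit{improving cycle} is a cyclic sequence of at least two distinct agents, each of whom envies the next.

For $k \geq 2$, the allocation $\mu$ is \textbf{\textit{$k$-efficient}} at $P_A$ if it has no improving cycle with at most $k$ agents. It is \textbf{\textit{pair-efficient}} if it is $2$-efficient. It is \textbf{\textit{Pareto-efficient}} if it has no improving cycle at all; equivalently, no other allocation is at least as good for every agent. A rule, or a lottery rule, has one of these properties if, at every profile, every allocation that it selects with positive probability has the property.

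\subsection{Known results that we use}

Fix an ordering $\prec_H$ of the houses. A preference is \textit{single-peaked} if each of its top sets is an interval of $\prec_H$, and \textit{single-dipped} if its reverse is single-peaked.

\begin{enumerate}[label=(F\arabic*)]
\item\label{fact sp} If all preferences are single-peaked with respect to $\prec_H$, every pair-efficient allocation is Pareto-efficient \citep[Theorem 1]{mandal2025}.
\end{enumerate}

A \textit{top trading cycles (TTC) rule} is given by a priority order over agents for each house. In every round, each remaining agent points to her best remaining house, and each remaining house points to the remaining agent with the highest priority for it. The agents on cycles leave with the houses they point to.

\begin{enumerate}[label=(F\arabic*),start=2]
\item\label{fact ttc} Every TTC rule is strategy-proof and Pareto-efficient \citep{papai2000,abdulkadiroglu2003}.
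\end{enumerate}

An agent with the highest priority for $h$ receives a house at least as good as $h$, since $h$ cannot leave before she does. For an allocation $\omega$, \textit{TTC from $\omega$} is the TTC rule in which each agent $a$ has the highest priority for $\omega(a)$. If all houses have the same priority order, the TTC rule is a \textit{serial dictatorship}: the agents pick their best remaining houses in that order.

\section{Results}\label{section results}

We first ask which allocations a strategy-proof and pair-efficient rule can select. We then ask how much pair-efficiency must be strengthened before strategy-proofness yields Pareto-efficiency.

\subsection{Selection results}

\begin{theorem}\label{theorem selection}
Let $n \geq 8$, and let $\mu$ be pair-efficient at a profile $P_A$. Then, there are a profile $P^*_A$ and a strategy-proof and pair-efficient rule $f$ such that
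\begin{enumerate}[(i)]
\item $f(P^*_A) = \mu$, and
\item\label{item close} for every agent $a$, there is a set $X_a$ of at most $14$ houses, with $\mu(a) \notin X_a$, such that $P^*_a$ and $P_a$ agree on $H \setminus X_a$.
\end{enumerate}
\end{theorem}

The requirement $\mu(a) \notin X_a$ is essential to the statement. Without it, one could simply move every assignment to the top. With it, the set of agents whom $a$ envies changes by at most $14$ members, however large the market is.

Some change in preferences is needed in general, as the next result shows.

\begin{proposition}\label{proposition unanimity}
If the agents have pairwise distinct first choices, then every strategy-proof and pair-efficient lottery rule gives each agent her first choice with probability one.
\end{proposition}

For instance, suppose each $a_i$ ranks $h_{i+1}$ first and $h_i$ second, where $h_{n+1} = h_1$. Giving $h_i$ to $a_i$ for all $i$ is pair-efficient, but no strategy-proof and pair-efficient rule does so. Proposition \ref{proposition unanimity} is derived from \ref{fact sp} in Appendix \ref{appendix unanimity}.

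The construction behind Theorem \ref{theorem selection} also shows how large the welfare loss can be, for every $k$.

\begin{theorem}\label{theorem loss}
Let $k \geq 2$ and $n \geq 2k+4$. Then, there are a strategy-proof and $k$-efficient rule $f$, a profile $P^*_A$, and an allocation $\nu$ such that every agent $a$
\begin{enumerate}[(i)]
\item\label{item loss dominated} strictly prefers $\nu(a)$ to $f_a(P^*_A)$, and ranks $\nu(a)$ first or second, and
\item\label{item loss rank} prefers at least $n/k - 3k - 6$ houses to $f_a(P^*_A)$.
\end{enumerate}
\end{theorem}

By Proposition \ref{proposition unanimity}, ``first or second'' cannot be replaced by ``first''. For $k=2$, the bound $n/2-12$ is optimal up to an additive constant. Indeed, a pair-efficient allocation has at most $n(n-1)/2$ instances of envy, so some agent envies at most $(n-1)/2$ others.

Theorems \ref{theorem selection} and \ref{theorem loss} are proved in Appendices \ref{appendix lemmas} and \ref{appendix selection}, in two steps. The first step builds a small market in which a strategy-proof rule misses a trade that benefits everyone. The following example is its simplest instance.

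\begin{example}\label{example eight}
For each $y$ modulo $4$, there are two agents $\ell_y, b_y$ and two houses $p_y, q_y$. The table shows the first three entries of their \textit{reference preferences}.
\begin{center}
\begin{tabular}{cccccccc}
\hline
$\ell_1$ & $b_1$ & $\ell_2$ & $b_2$ & $\ell_3$ & $b_3$ & $\ell_4$ & $b_4$ \\ \hline\hline
\red{$p_2$} & $p_1$ & \red{$p_3$} & $p_2$ & \red{$p_4$} & $p_3$ & \red{$p_1$} & $p_4$ \\
\blue{$p_1$} & \red{$q_2$} & \blue{$p_2$} & \red{$q_3$} & \blue{$p_3$} & \red{$q_4$} & \blue{$p_4$} & \red{$q_1$} \\
$q_1$ & \blue{$q_1$} & $q_2$ & \blue{$q_2$} & $q_3$ & \blue{$q_3$} & $q_4$ & \blue{$q_4$} \\
\hline
\end{tabular}
\end{center}
By default, the rule is TTC from the allocation that gives $p_y$ to $b_y$ and $q_y$ to $\ell_y$. There is one exception for each $y$. If everyone other than $\ell_y$, $b_y$, and $\ell_{y-1}$ reports her reference preference, these three agents pick from $\{p_y,q_y,q_{y-1}\}$ in this order. When exceptions $y$ and $y+1$ both apply, the house of $\ell_y$ is decided by exception $y$.

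No agent can affect which procedure applies to her, so the rule is strategy-proof. At the reference profile, it selects the allocation in \blue{blue}, which gives $p_y$ to $\ell_y$ and $q_y$ to $b_y$. This allocation is pair-efficient, but everyone strictly prefers the one in \red{red}. The proof of Lemma \ref{lemma block} shows that the outcome at every other profile is a Pareto-efficient allocation.
\hfill $\Diamond$
\end{example}

The second step divides a large market into small blocks of this kind. A block is governed by its own rule when all outsiders report their reference preferences. Otherwise, it is governed by a market-wide TTC rule that starts from the red allocation. Since \textit{every} agent prefers her red house to her blue one, we can insert any houses of other blocks between the two. Envy across blocks is then unconstrained at the reference profile. As soon as one block departs from that profile, the other blocks receive their red houses and stop envying it, so the departure cannot create an improving cycle across blocks.

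\subsection{Equivalence results}

\begin{theorem}\label{theorem threshold}
Let $k \geq 2$.
\begin{enumerate}[(i)]
\item\label{item positive} If $n \leq k+2$, then every strategy-proof and $k$-efficient lottery rule, and in particular every such rule, is Pareto-efficient.
\item\label{item negative} If $n \geq k+3$, then there is a strategy-proof and $k$-efficient rule that is not Pareto-efficient. It can be chosen to be individually rational for all but two agents, and to fail Pareto-efficiency at a profile where one preference is single-dipped and all others are single-peaked with respect to $\prec_H$.
\end{enumerate}
\end{theorem}

Without strategy-proofness, $k$-efficiency implies Pareto-efficiency only if $n \leq k$. Strategy-proofness therefore raises the critical market size by exactly two. Part \ref{item negative} also shows that the implication obtained by \citet{ekici2024} is lost, for $n \geq 5$, when just two agents have no protected endowment. Finally, \citet[Example 1]{mandal2025} observes that pair-efficiency and Pareto-efficiency differ when single-peaked and single-dipped agents are mixed. Restricting the rule of part \ref{item negative} to such a domain shows that, for $n \geq 5$, strategy-proofness does not remove this difference.

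The proof is in Appendix \ref{appendix threshold}. For part \ref{item positive}, the main case is a shortest improving cycle with $n-1$ agents. The remaining agent and one member of the cycle then have the same favorite among the houses on the cycle, and neither receives it. The probability of this event is additively separable in how the two agents rank the houses below that favorite. This lets us align their second choices, after which the holder of the contested house has a preference at which she gains by misreporting.

\section{Concluding remarks}\label{section conclusion}

On the unrestricted domain, the known routes from pair-efficiency to Pareto-efficiency combine strategy-proofness with a further requirement. Our results show how much rests on that requirement. Strategy-proofness alone makes it unnecessary to check improving cycles with $n-1$ or $n$ agents once all shorter cycles, and in particular all swaps, are excluded. With at least eight agents, however, it is compatible with every pair-efficient allocation after a bounded change in preferences.

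Our rules are built around a given profile, so the results concern what can happen, not how often it happens. We leave two questions open. One is to describe exactly the allocations that can be selected at an unchanged profile. The other is whether strategy-proofness and pair-efficiency imply Pareto-efficiency when the rule is individually rational for all but one agent.

\begin{appendices}
\numberwithin{equation}{section}

\section{Two constructions}\label{appendix lemmas}

The first lemma combines rules for separate blocks into a rule for the whole market. When a rule for a submarket is applied to a profile of the whole market, it is applied to the preferences of its own agents over its own houses.

\begin{lemma}\label{lemma gluing}
Partition $A$ into blocks $A_1,\ldots,A_L$ and $H$ into sets $H_1,\ldots,H_L$, with $|A_x| = |H_x|$ for all $x$. Let $P^*_A$ be a profile and $k \geq 2$. Suppose the following conditions hold.
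\begin{enumerate}[(a)]
\item\label{item glue base} The rule $g$ is strategy-proof and Pareto-efficient. Whenever all members of a block $A_x$ report as in $P^*_A$, it gives each of them a house in $H_x$ that she prefers to all houses outside $H_x$.
\item\label{item glue local} For every $x$, $\varphi^x$ is a strategy-proof and $k$-efficient rule for the market $(A_x,H_x)$.
\item\label{item glue reference} The allocation $\mu$ that agrees with $\varphi^x(P^*_A)$ on each $A_x$ is $k$-efficient at $P^*_A$.
\end{enumerate}
For $a \in A_x$, define
\begin{equation}\label{equation gluing}
f_a(P_A) =
\begin{cases}
\varphi^x_a(P_A) & \mbox{if } P_b = P^*_b \mbox{ for all } b \notin A_x,\\
g_a(P_A) & \mbox{otherwise.}
\end{cases}
\end{equation}
Then, $f$ is a strategy-proof and $k$-efficient rule, and $f(P^*_A) = \mu$.
\end{lemma}

\begin{proof}
The report of $a$ has no effect on which line of \eqref{equation gluing} applies to her. Since $\varphi^x$ and $g$ are strategy-proof, she cannot gain by misreporting.

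It remains to show that $f(P_A)$ is a $k$-efficient allocation. Say that a block \textit{deviates} if $P_b \neq P^*_b$ for one of its members $b$. If no block deviates, then $f(P_A) = \mu$, and \ref{item glue reference} applies. If at least two blocks deviate, then $f(P_A) = g(P_A)$.

Suppose $A_x$ is the only block that deviates. Its members share $H_x$ according to $\varphi^x$. All other agents receive their houses under $g$. By \ref{item glue base}, they share $H \setminus H_x$, and none of them envies a member of $A_x$. Hence, $f(P_A)$ is an allocation, and each of its improving cycles lies entirely inside or entirely outside $A_x$. A cycle inside $A_x$ has more than $k$ agents by \ref{item glue local}. A cycle outside $A_x$ would be an improving cycle of $g(P_A)$, which is impossible.
\end{proof}

The second lemma supplies the rules for the blocks. It extends Example \ref{example eight}.

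\begin{lemma}\label{lemma block}
Let $k \geq 2$ and $n \geq 2k+4$. Then, there are a strategy-proof and $k$-efficient rule $\varphi$, a profile $Q_A$, and an allocation $\nu$ such that, at $Q_A$, every agent $a$ strictly prefers $\nu(a)$ to $\varphi_a(Q_A)$ and ranks $\nu(a)$ first or second.
\end{lemma}

\begin{proof}
Let $M = k+2$, so that $M \geq 4$. Divide the agents into $M$ teams $K_y$, indexed modulo $M$, each with at least two members. Team $K_y$ consists of a \textit{leader} $\ell_y$ and \textit{followers} $b_y^1,\ldots,b_y^{s_y}$, where $s_y \geq 1$. Name the houses $p_y^1,\ldots,p_y^{s_y},q_y$ for each $y$, and write $p_y^{s_y+1} := q_y$.

The following table defines the profile $Q_A$ and three allocations $\alpha$, $\beta$, and $\nu$. Unlisted houses are ranked below the listed ones in any fixed way.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llccc}
\hline
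Agent $a$ & $Q_a$ & $\alpha(a)$ & $\beta(a)$ & $\nu(a)$ \\ \hline\hline
$\ell_y$ & $p_{y+1}^1,\ p_y^1,\ q_y, \ldots$ & $p_y^1$ & $q_y$ & $p_{y+1}^1$ \\
$b_y^1$ & $p_y^1,\ q_{y+1},\ p_y^2, \ldots$ & $p_y^2$ & $p_y^1$ & $q_{y+1}$ \\
$b_y^j$, $j \geq 2$ & $p_y^j,\ p_y^{j+1}, \ldots$ & $p_y^{j+1}$ & $p_y^j$ & $p_y^j$ \\
\hline
\end{tabular}
\end{center}
Every agent $a$ ranks $\nu(a)$ first or second, and above $\alpha(a)$. So, it suffices to construct a strategy-proof and $k$-efficient rule $\varphi$ with $\varphi(Q_A) = \alpha$.

Let $I_y := K_y \cup \{\ell_{y-1}\}$, so that $\beta(I_y) = \{p_y^1,\ldots,p_y^{s_y},q_y,q_{y-1}\}$. Let $\sigma^y$ be the serial dictatorship for the market $(I_y,\beta(I_y))$ with the order $\ell_y, b_y^1,\ldots,b_y^{s_y},\ell_{y-1}$. Let $\gamma$ be TTC from $\beta$ on the whole market. Given a profile $P_A$, let $T := \{a \in A \mid P_a \neq Q_a\}$. For $a \in K_y$, define
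\begin{equation}\label{equation block}
\varphi_a(P_A) =
\begin{cases}
\sigma^y_a(P_A) & \mbox{if } T \subseteq I_y,\\
\sigma^{y+1}_a(P_A) & \mbox{if } a = \ell_y,\ T \not\subseteq I_y, \mbox{ and } T \subseteq I_{y+1},\\
\gamma_a(P_A) & \mbox{otherwise.}
\end{cases}
\end{equation}
Since $K_y \subseteq I_y$ and $\ell_y \in I_{y+1}$, the report of $a$ has no effect on which line of \eqref{equation block} applies to her. By \ref{fact ttc}, she cannot gain by misreporting. We now show that $\varphi(P_A)$ is always a $k$-efficient allocation.

\begin{claim}\label{claim alpha}
If $T \cap K_y = \emptyset$, then $\sigma^y_a(P_A) = \alpha(a)$ for all $a \in K_y$.
\end{claim}

\begin{proof}[Proof of Claim \ref{claim alpha}]
Neither $p_{y+1}^1$ nor $q_{y+1}$ belongs to $\beta(I_y)$. Thus, $\ell_y$ picks $p_y^1$, and then each $b_y^j$ in turn picks $p_y^{j+1}$.
\end{proof}

\begin{claim}\label{claim beta}
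If $T \subseteq I_y$, then $\gamma_a(P_A) = \beta(a)$ for all $a \notin I_y$.
\end{claim}

\begin{proof}[Proof of Claim \ref{claim beta}]
Under $\gamma$, every agent $a$ receives a house at least as good as $\beta(a)$. A follower $a \notin K_y$ ranks $\beta(a)$ first, so she receives it. A leader $\ell_z \notin I_y$ prefers only $p_{z+1}^1$ and $p_z^1$ to $q_z$. Since $y \notin \{z,z+1\}$, these two houses go to followers. Hence, $\ell_z$ receives $q_z$.
\end{proof}

Observe that $I_y \cap I_{y+1} = \{\ell_y\}$, and that $I_y \cap I_z = \emptyset$ if $z \notin \{y-1,y,y+1\}$. The following four cases are therefore exhaustive.\medskip

\noindent\textbf{\textsc{Case} 1}: Suppose $T = \emptyset$.

By Claim \ref{claim alpha}, $\varphi(Q_A) = \alpha$. Under $\alpha$, agent $\ell_y$ envies only $\ell_{y+1}$, agent $b_y^1$ envies only $\ell_y$ and $b_{y+1}^{s_{y+1}}$, and agent $b_y^j$ with $j \geq 2$ envies only $b_y^{j-1}$. So, no improving cycle stays within a team, and a cycle can leave $K_y$ only for $K_{y+1}$. Every improving cycle thus meets all $M > k$ teams.\medskip

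\noindent\textbf{\textsc{Case} 2}: Suppose $T$ is contained in none of the sets $I_y$.

Then, $\varphi(P_A) = \gamma(P_A)$, which is a Pareto-efficient allocation.\medskip

\noindent\textbf{\textsc{Case} 3}: Suppose $T \subseteq I_y$ for exactly one $y$.

The agents in $I_y$ share $\beta(I_y)$ according to $\sigma^y$. By Claim \ref{claim beta}, every other agent $a$ receives $\beta(a)$. This is the outcome of a serial dictatorship on the whole market: the followers outside $K_y$ pick first, the leaders outside $I_y$ pick next, and the agents in $I_y$ pick last, in the order of $\sigma^y$. Hence, it is a Pareto-efficient allocation.\medskip

\noindent\textbf{\textsc{Case} 4}: Suppose $T = \{\ell_y\}$ for some $y$.

Then, $T$ is contained in $I_y$ and $I_{y+1}$ only. The agents in $I_y$ share $\beta(I_y)$ according to $\sigma^y$. By Claim \ref{claim alpha}, each $a \in K_{y+1}$ receives $\alpha(a)$. By Claim \ref{claim beta}, every remaining agent $a$ receives $\beta(a)$. This is the outcome of the following serial dictatorship on the whole market.
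\begin{enumerate}[(1)]
\item The followers outside $K_y \cup K_{y+1}$ pick their first choices.
\item Each leader $\ell_z$ with $z \notin \{y-1,y,y+1\}$ picks $q_z$, since $p_{z+1}^1$ and $p_z^1$ are gone. Because $M \geq 4$, these leaders include $\ell_{y+2}$.
\item The agents $\ell_{y+1}, b_{y+1}^1,\ldots,b_{y+1}^{s_{y+1}}$ pick in this order. Since $p_{y+2}^1$ and $q_{y+2}$ are gone, they pick their houses under $\alpha$.
\item The agents in $I_y$ pick from the remaining set $\beta(I_y)$, in the order of $\sigma^y$.
\end{enumerate}
Hence, $\varphi(P_A)$ is a Pareto-efficient allocation. This completes the proof of Lemma \ref{lemma block}.
\end{proof}

\section{Proofs of Theorems \ref{theorem selection} and \ref{theorem loss}}\label{appendix selection}

We begin with the part common to both proofs. Let $k \geq 2$, $s := 2k+4$, $n \geq s$, and $L := \lfloor n/s \rfloor$. Partition $A$ into blocks $A_1,\ldots,A_L$, each with at least $s$ and at most $2s-1$ members. Take a profile $P_A$ and an allocation $\mu$, and let $H_x := \mu(A_x)$.

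Apply Lemma \ref{lemma block} to each market $(A_x,H_x)$. This gives a strategy-proof and $k$-efficient rule $\varphi^x$, and preferences $Q_a$ over $H_x$ for all $a \in A_x$. By renaming the houses in $H_x$, we may assume that $\varphi^x$ gives $\mu(a)$ to each $a \in A_x$ at these preferences. The lemma also gives a better allocation within each block. Together, these form an allocation $\nu$ such that $Q_a$ ranks $\nu(a)$ first or second, and above $\mu(a)$, for all $a \in A$.

For $a \in A_x$, let $P^*_a$ list
\begin{enumerate}[(1)]
\item first, the houses of $H_x$ that $Q_a$ ranks above $\mu(a)$, in the order of $Q_a$;
\item next, the houses of $(H \setminus H_x) \cup \{\mu(a)\}$, in the order of $P_a$;
\item last, the houses of $H_x$ that $Q_a$ ranks below $\mu(a)$, in the order of $Q_a$.
\end{enumerate}
The profile $P^*_A$ has the following properties.
\begin{enumerate}[label=(P\arabic*)]
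\item\label{property within} For $a \in A_x$, the restriction of $P^*_a$ to $H_x$ is $Q_a$. Hence, at $P^*_A$, every improving cycle of $\mu$ within a block has more than $k$ agents.
\item\label{property across} If $a$ and $b$ are in different blocks, then $a$ envies $b$ under $\mu$ at $P^*_A$ if and only if she does so at $P_A$.
\item\label{property top} For $a \in A_x$, the preference $P^*_a$ ranks $\nu(a)$ first or second, above $\mu(a)$, and above all houses outside $H_x$.
\end{enumerate}

\begin{claim}\label{claim selection}
If $\mu$ is $k$-efficient at $P^*_A$, then there is a strategy-proof and $k$-efficient rule $f$ with $f(P^*_A) = \mu$.
\end{claim}

\begin{proof}[Proof of Claim \ref{claim selection}]
Let $g$ be TTC from $\nu$. It gives every agent $a$ a house at least as good as $\nu(a)$. By \ref{fact ttc} and \ref{property top}, it satisfies condition \ref{item glue base} of Lemma \ref{lemma gluing}. Condition \ref{item glue local} holds by the choice of the rules $\varphi^x$. Condition \ref{item glue reference} holds by \ref{property within} and the hypothesis of the claim. Lemma \ref{lemma gluing} now gives $f$.
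\end{proof}

\noindent\textbf{Proof of Theorem \ref{theorem selection}.} Apply the construction with $k=2$ to the given $P_A$ and $\mu$. At $P^*_A$, two agents in the same block do not envy each other, by \ref{property within}. Neither do two agents in different blocks, by \ref{property across} and the pair-efficiency of $\mu$ at $P_A$. So, $\mu$ is pair-efficient at $P^*_A$, and Claim \ref{claim selection} gives the rule. For $a \in A_x$, let $X_a := H_x \setminus \{\mu(a)\}$. Since $|H_x| \leq 15$, this set satisfies part \ref{item close} of the theorem.
\hfill\qed\bigskip

\noindent\textbf{Proof of Theorem \ref{theorem loss}.} Index the blocks modulo $L$, and let $r := \lfloor (L-1)/k \rfloor$. Fix any allocation $\mu$. Choose $P_A$ so that, for each $a \in A_x$, the set of houses that $a$ prefers to $\mu(a)$ is exactly $H_{x+1} \cup \cdots \cup H_{x+r}$. (This set is empty if $r=0$.) Construct $P^*_A$ as above.

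Suppose $\mu$ has an improving cycle with at most $k$ agents at $P^*_A$. By \ref{property within}, the cycle does not stay within a block. By \ref{property across}, every step between blocks advances the block index by a number between $1$ and $r$. The total advance along the cycle is thus between $1$ and $kr \leq L-1$. But it must be a multiple of $L$, a contradiction. So, Claim \ref{claim selection} gives a strategy-proof and $k$-efficient rule $f$ with $f(P^*_A) = \mu$.

Part \ref{item loss dominated} follows from \ref{property top}. For part \ref{item loss rank}, every agent $a$ prefers at least $rs$ houses to $\mu(a)$. Since $r \geq (L-k)/k$, $Ls > n-s$, and $k \geq 2$,
\begin{equation*}
rs \;\geq\; \frac{Ls}{k} - s \;>\; \frac{n}{k} - \frac{s}{k} - s \;\geq\; \frac{n}{k} - \frac{3s}{2} \;=\; \frac{n}{k} - 3k - 6.
\end{equation*}
This completes the proof of Theorem \ref{theorem loss}.
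\hfill\qed

\section{Proof of Proposition \ref{proposition unanimity}}\label{appendix unanimity}

Fix a strategy-proof and pair-efficient lottery rule. Let $P_A$ be a profile with pairwise distinct first choices, and let $\tau$ be the allocation that gives every agent her first choice. For each agent $a$, choose a preference $Q_a$ that is single-peaked with respect to $\prec_H$ and ranks $\tau(a)$ first. We show, by induction on $|S|$, that $\tau$ is selected with probability one at $(P_S,Q_{A \setminus S})$ for every $S \subseteq A$.

Let $\eta$ be selected with positive probability at $(P_S,Q_{A \setminus S})$. If an agent $a \in S$ reported $Q_a$, she would receive $\tau(a)$ with probability one, by the induction hypothesis. By \eqref{equation invariance}, the same is true when she reports $P_a$. So, $\eta(a) = \tau(a)$ for all $a \in S$. (For $S = \emptyset$, this holds vacuously.)

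Now, evaluate $\eta$ at $Q_A$. The agents in $S$ envy no one. The agents outside $S$ have the same preferences as at $(P_S,Q_{A \setminus S})$, so no two of them envy each other. Thus, $\eta$ is pair-efficient at $Q_A$, and by \ref{fact sp} it is Pareto-efficient there. Since $\tau$ is the only Pareto-efficient allocation at $Q_A$, we have $\eta = \tau$. Taking $S = A$ completes the proof.
\hfill\qed

\section{Proof of Theorem \ref{theorem threshold}}\label{appendix threshold}

\noindent\textbf{Proof of part \ref{item positive}.} Fix a strategy-proof and $k$-efficient lottery rule, where $k \geq 2$ and $k \geq n-2$. Call an allocation \textit{possible} at a profile if it is selected there with positive probability. Assume for contradiction that an allocation $\mu$ is possible at $P_A$ and has an improving cycle. Take a shortest such cycle, and let $m$ be its number of agents. Then, $m \geq 3$ and $m \in \{n-1,n\}$.

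No member of this cycle envies a member other than her successor, since that would give a shorter improving cycle. If $m=n$, every agent therefore ranks her successor's house first. The first choices are then pairwise distinct, which contradicts Proposition \ref{proposition unanimity}. So, $m = n-1$. Since $k \geq n-2$, we have the following.
\begin{equation}\label{equation short}
\mbox{\parbox{0.8\textwidth}{At every profile, no possible allocation has an improving cycle with fewer than $m$ agents.}}
\end{equation}

Let $e$ be the agent outside the cycle, and let $Z := H \setminus \{\mu(e)\}$. Write the cycle as $c_1,\ldots,c_m$ and let $z_i := \mu(c_i)$. Choose the starting point so that $z_1$ is the best house of $e$ in $Z$. Within $Z$, each $c_i$ ranks $z_{i+1}$ first and $z_i$ second, where $z_{m+1} = z_1$. Call $c_m$ and $e$ the \textit{rivals}, as both rank $z_1$ first in $Z$. Let $J := \{c_1,\ldots,c_{m-1}\}$ be the set of the other agents.

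Call a profile \textit{admissible} if $c_2,\ldots,c_{m-1}$ report as in $P_A$, agent $c_1$ ranks $z_2$ first in $Z$, and both rivals rank $z_1$ first in $Z$. In particular, $P_A$ is admissible. At an admissible profile, the \textit{target} of an agent is her best house in $Z$. Each of $z_2,\ldots,z_m$ is the target of exactly one agent, who belongs to $J$.

Consider an allocation at an admissible profile. Call an agent \textit{active} if she holds a house in $Z$ other than her target. An active agent \textit{points} to the holder of her target, whom she envies. If an active member of $J$ points to an agent, then that agent is also active, because she holds a house in $Z$ that is only someone else's target. Moreover, distinct members of $J$ point to distinct agents. We obtain the following observation.
\begin{equation}\label{equation walk}
\mbox{\parbox{0.8\textwidth}{Following the pointers from an active agent $c \in J$, we pass through distinct members of $J$ until we either return to $c$ or reach an active rival.}}
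\end{equation}

\begin{claim}\label{claim first}
Suppose that, at an admissible profile, a possible allocation gives $z_1$ to a member of $J$. Then, this member is $c_1$, she ranks $z_1$ second in $Z$, and at least one rival ranks $z_m$ second in $Z$.
\end{claim}

\begin{proof}[Proof of Claim \ref{claim first}]
The holder $c \in J$ of $z_1$ is active, and no member of $J$ points to her. By \eqref{equation walk}, the pointers lead from $c$ to an active rival, who points back to $c$. This is an improving cycle with exactly one rival. By \eqref{equation short}, it contains all of $J$. Its $m$ members hold exactly the houses in $Z$.

By \eqref{equation short} again, no member of this cycle envies a member other than her successor. So, each member holds her second-best house in $Z$. In particular, $c_i$ holds $z_i$ for $2 \leq i \leq m-1$. It follows that $c = c_1$, and that the rival on the cycle holds $z_m$.
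\end{proof}

\begin{claim}\label{claim last}
Suppose that, at an admissible profile, both rivals rank $z_m$ second in $Z$. Then, no possible allocation gives $z_m$ to $c_1$.
\end{claim}

\begin{proof}[Proof of Claim \ref{claim last}]
Suppose a possible allocation gives $z_m$ to $c_1$. Since $m \geq 3$, we have $z_m \neq z_2$, so $c_1$ is active. Apply \eqref{equation walk} to $c_1$. If the pointers return to $c_1$, there is an improving cycle within $J$, which contradicts \eqref{equation short}.

So, they reach an active rival. They do not pass through $c_{m-1}$, who would point to $c_1$. The rival holds a house in $Z \setminus \{z_1,z_m\}$, and hence she envies $c_1$. This gives an improving cycle with one rival and at most $m-2$ members of $J$, which again contradicts \eqref{equation short}.
\end{proof}

\begin{claim}\label{claim align}
There is an admissible profile $P'_A$, with $P'_{c_1} = P_{c_1}$, at which both rivals rank $z_m$ second in $Z$ and $c_1$ receives $z_1$ with positive probability.
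\end{claim}

\begin{proof}[Proof of Claim \ref{claim align}]
Under $P_{c_m}$, the house $z_m$ is second in $Z$. If the same holds under $P_e$, take $P'_A = P_A$. Suppose it does not. Obtain $P'_e$ from $P_e$ by moving $z_m$ to the position immediately below $z_1$. Obtain $\tilde{P}_{c_m}$ from $P_{c_m}$ by moving $z_2$ to the position immediately below $z_1$.

Keep the reports of $J$ as in $P_A$. Consider the four admissible profiles at which $c_m$ reports $P_{c_m}$ or $\tilde{P}_{c_m}$, and $e$ reports $P_e$ or $P'_e$. Let $u(\cdot,\cdot)$ be the probability that a member of $J$ receives $z_1$, as a function of the rivals' reports. It equals one minus the probability that $c_m$ receives $z_1$, minus the probability that $e$ does.

The two reports of each rival have the same set of houses above $z_1$. Apply \eqref{equation invariance} to this set, with and without $z_1$. It follows that, across the four profiles, each rival's probability of receiving $z_1$ depends only on the other rival's report. Therefore,
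\begin{equation*}
u(P_{c_m},P'_e) + u(\tilde{P}_{c_m},P_e) = u(P_{c_m},P_e) + u(\tilde{P}_{c_m},P'_e).
\end{equation*}
At $(\tilde{P}_{c_m},P_e)$, neither rival ranks $z_m$ second in $Z$. So, $u(\tilde{P}_{c_m},P_e) = 0$ by Claim \ref{claim first}. Since $\mu$ is possible at $P_A$, we have $u(P_{c_m},P_e) > 0$. Hence, $u(P_{c_m},P'_e) > 0$. By Claim \ref{claim first}, the member of $J$ who receives $z_1$ can only be $c_1$. Thus, $P'_A = (P'_e,P_{-e})$ is as required.
\end{proof}

Let $P'_A$ be as in Claim \ref{claim align}, and let $U$ be the set of houses that $P_{c_1}$ ranks above $z_1$. Note that $U \cap Z = \{z_2\}$. Obtain $P''_A$ from $P'_A$ by moving $z_m$ to the position immediately above $z_1$ in the preference of $c_1$. Then, $P''_A$ is admissible, $U$ is a top set of both reports of $c_1$, and $U \cup \{z_m,z_1\}$ is a top set of $P''_{c_1}$. By strategy-proofness, Claim \ref{claim align}, and \eqref{equation invariance},
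\begin{equation*}
\pi_{c_1}(U \cup \{z_m,z_1\};P''_A) \geq \pi_{c_1}(U \cup \{z_m,z_1\};P'_A) > \pi_{c_1}(U;P'_A) = \pi_{c_1}(U;P''_A).
\end{equation*}
So, some allocation that is possible at $P''_A$ gives $z_m$ or $z_1$ to $c_1$. Claim \ref{claim last} excludes $z_m$. Claim \ref{claim first} excludes $z_1$, which $c_1$ now ranks third in $Z$. This contradiction completes the proof of part \ref{item positive}.\bigskip

\noindent\textbf{Proof of part \ref{item negative}.} Let $m := n-3$, so that $m \geq k \geq 2$. Name the houses so that
\begin{equation*}
z_1 \prec_H \cdots \prec_H z_m \prec_H p \prec_H t \prec_H p'.
\end{equation*}
Let $\mu$ be the allocation with $\mu(a_i) = h_i$ for all $i$. Name the agents according to their houses under $\mu$, and define $P^*_A$, as in the following table.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcl}
\hline
Agent $a$ & $\mu(a)$ & $P^*_a$ \\ \hline\hline
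$c_j$, $1 \leq j < m$ & $z_j$ & $z_{j+1},\ z_j, \ldots$ \\
$c_m$ & $z_m$ & $p,\ t,\ z_m, \ldots$ \\
$d$ & $p$ & $p,\ z_m,\ z_{m-1}, \ldots, z_1,\ t,\ p'$ \\ \hline
$e$ & $t$ & $p',\ z_1,\ t, \ldots$ \\
$d'$ & $p'$ & $p',\ t, \ldots$ \\
\hline
\end{tabular}
\end{center}
Complete the list of $e$ to a single-dipped preference, and the other lists to single-peaked preferences. This is possible because each listed house of $e$ is an endpoint of the houses not yet listed, while every initial part of the other lists is an interval.

We apply Lemma \ref{lemma gluing} with the blocks $A_1 = \{c_1,\ldots,c_m,d\}$ and $A_2 = \{e,d'\}$, and with $H_x = \mu(A_x)$.

Write $c_0 := d$. Let $g$ be a TTC rule with the following priorities. House $p$ ranks $c_m$ first. Each $z_j$ ranks $c_j$ first and $c_{j-1}$ second. House $p'$ ranks $e$ first. House $t$ ranks $e$ first and $d'$ second.

Suppose the members of $A_1$ report as in $P^*_A$. Whatever the others report, $c_m$ leaves with $p$ in the first round. Then, $c_{m-1}$ leaves with $z_m$, and so on, until $c_1$ leaves with $z_2$ and $d$ leaves with $z_1$. Likewise, if the members of $A_2$ report as in $P^*_A$, then $e$ leaves with $p'$, and $d'$ leaves with $t$ in the next round. In both cases, each member of the block prefers her house to all houses of the other block. So, condition \ref{item glue base} holds.

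Let $\varphi^x$ be TTC from $\mu$ in the market $(A_x,H_x)$. Condition \ref{item glue local} holds by \ref{fact ttc}.

Under $\mu$ at $P^*_A$, agents $d$ and $d'$ envy no one. Each $c_j$ with $1 \leq j<m$ envies only $c_{j+1}$, agent $c_m$ envies only $d$ and $e$, and agent $e$ envies only $d'$ and $c_1$. The only improving cycle is therefore $c_1,\ldots,c_m,e$. Since it meets both blocks, $\mu$ is Pareto-efficient within each block. As $\varphi^x$ makes no one worse off than $\mu$ does, $\varphi^x(P^*_A)$ agrees with $\mu$ on $A_x$. The cycle has $m+1 > k$ agents, so condition \ref{item glue reference} holds.

By Lemma \ref{lemma gluing}, the rule $f$ defined by \eqref{equation gluing} is strategy-proof and $k$-efficient, and it selects the Pareto-inefficient allocation $\mu$ at $P^*_A$. Finally, every agent $a \notin \{d,d'\}$ has the highest priority for $\mu(a)$, both under $g$ and under the rule of her block. Hence, $f$ is individually rational for all agents other than $d$ and $d'$. This completes the proof of Theorem \ref{theorem threshold}.
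\hfill\qed

\end{appendices}

\end{document}
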